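# A short proof of the limitation of learning quantum dynamics incoherently

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main no-go theorem of Jerbi et al. states that learning a linear-depth $n$-qubit unitary from adaptively chosen product inputs and product measurements takes $2^{\Omega(n)}$ calls. We give a short proof for arbitrary tensor products of single-qubit POVMs. It uses one fixed pair of unitaries that is hard for every input and measurement, so adaptivity needs only a union bound. Read literally, the original formal statement also admits every POVM whose elements are proportional to product projectors. For this larger class we prove the bound for nonadaptive learners and show that it is false for adaptive ones: with feed-forward between single-qubit measurements, polynomially many calls suffice to learn any polynomial-size circuit.

## I. Introduction

An experimenter studying an unknown quantum evolution can often do no more than prepare each qubit, let the system evolve, and read each qubit out. Learning from classical records of this kind is called *incoherent*, since no quantum information passes between the target and the model.

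Jerbi et al. [1] investigated what can be learned incoherently. They gave sample-efficient algorithms for polynomial-size circuits using deep measurements, and for low-entangling circuits using shallow ones. Their main result is a limitation: with product inputs and product measurements, some linear-depth unitaries require exponentially many calls (Theorem 3 of Ref. [1], stated formally as Theorem C.1). Their argument disguises two GHZ-like unitaries with random local Clifford gates. It then computes second moments, counts the disguises that defeat a given experiment, and treats adaptivity by induction.

Here we keep their reduction to two orthogonal unitaries that differ by a relative sign, but we choose a pair that defeats *all* experiments at once. The disguises, the moment computations and the counting then disappear. What remains is a parameter count for one six-qubit gate and a short estimate of an interference term.

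There is one caveat, which concerns the statement itself. Ref. [1] speaks of product POVMs, and we prove the theorem, with full adaptivity, for the usual meaning of that term. However, the formula displayed in its Theorem C.1 only requires each POVM *element* to be a product. Under this wider reading the adaptive theorem is false, and we disprove it with a learning algorithm.

Several of our ingredients have precedents. The closest is the work of Gupta, He and O'Donnell [2] on state certification. Their lower bound also combines a uniform estimate of interference terms with a coupling, using a superposition of exponentially many product states. Their certification measurement is the basis of our algorithm. Parameter counting has been used to limit local measurements in metrology [3] and to find gates that entangle every product input [4]. More recently, Du et al. [5] hid orthogonal pure states from low-depth measurements, and Tebyanian and Sun [6] amplified a constant gap over independent blocks to separate rounds of feed-forward. Those two results concern given states, whereas our learner also chooses the input.

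## II. Background

A learner makes $T$ calls to an unknown $n$-qubit unitary $U$. In each call it chooses a *setting*, which consists of a product state $|\psi\rangle=|\psi_1\rangle\otimes\cdots\otimes|\psi_n\rangle$ and a POVM, and it receives the outcome of that POVM on $U|\psi\rangle$. It may use randomness and unlimited classical computation. It is *adaptive* if its settings may depend on earlier outcomes.

The learner finally outputs a unitary $V$, which is judged by the Hilbert–Schmidt cost

$$
C(U,V)=1-4^{-n}\,\big|\mathrm{Tr}[U^\dagger V]\big|^2 .
$$

We say that it *learns* $U$ if $C(U,V)\le 1/4$ with probability at least $2/3$.

We write a rank-one POVM as a list of unnormalized vectors $f$ with $\sum_f|f\rangle\langle f|=I$, and distinguish two classes.

- A **product POVM** is a tensor product of $n$ single-qubit POVMs. Taking the factors to have rank-one elements loses nothing, since refining a measurement only helps the learner.
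- A **separable POVM** is one in which every $f$ is a product vector. This is the class given by the formula $\{w_j2^n|\phi_j\rangle\langle\phi_j|\}_j$ in Ref. [1].

The second class is larger. In particular it allows *feed-forward*, where the basis for one qubit depends on the outcomes of other qubits in the same call.

## III. Results

### A. Product measurements

**Theorem 1** (Limit of product measurements (informal)). *There are two unitaries of depth $O(n)$ such that any adaptive learner using product inputs and product POVMs needs $2^{\Omega(n)}$ calls to learn both.*

The two unitaries are

$$
U_\pm=|0\rangle\langle0|\otimes I\ \pm\ |1\rangle\langle1|\otimes G^{\otimes m},
$$

where $G$ is a generic six-qubit gate and $m\approx n/6$. The sign is visible only through interference between the two branches. A product input and a product measurement have too few parameters to make $|\psi\rangle$ and $G|\psi\rangle$ give identical statistics. Each block therefore reveals some which-path information and shrinks the interference by a constant factor. The proof is in Appendix B.

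### B. Separable measurements

For nonadaptive learners, the same interference estimate gives an exponential bound against all separable POVMs (Lemma 1). For adaptive learners no such bound holds.

**Theorem 2** (Power of feed-forward (informal)). *An adaptive learner using product inputs and single-qubit measurements with feed-forward can learn any circuit of size $\mathrm{poly}(n)$ to cost $1/\mathrm{poly}(n)$ with $\mathrm{poly}(n)$ calls.*

This is proved in Appendix C and is not needed for Theorem 1. The number of calls required for linear-depth circuits is thus as follows.

| | Nonadaptive | Adaptive |
|---|---|---|
| Product POVMs | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ (Theorem 1) |
| Separable POVMs | $2^{\Omega(n)}$ (Lemma 1) | $\mathrm{poly}(n)$ (Theorem 2) |

## IV. Discussion

The argument of Ref. [1] uses only that POVM elements are products, so by Theorem 2 it must have a gap. The gap is in its last step. For each fixed sequence of settings, most Clifford disguises are shown to be good. The conclusion needs one disguise that is good for all sequences the adaptive learner might follow, but the good set depends on the sequence. Our proof avoids this exchange of quantifiers because its single-call bound holds for every setting.

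Our gate is not explicit, although a Haar-random choice works with probability one. It would be interesting to find an explicit gate with a good decay rate, and to determine how many rounds of feed-forward Theorem 2 requires.

---

# Supplementary Material

## Appendix A: Preliminaries

We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. A learner's *transcript* consists of its random seed and all its outcomes. We use the following standard facts.

*Coupling.* Suppose that, for every allowed setting, two targets give outcome distributions within total variation distance $\varepsilon$. Then their transcripts are within distance $T\varepsilon$. To see this, run the learner on both targets with the same seed. While the two histories agree, so do the settings, and the next outcomes can be coupled to differ with probability at most $\varepsilon$. For a nonadaptive learner, the same coupling bounds the distance by the sum of the $T$ single-call distances, averaged over the seed.

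*Dimension.* The image of a smooth map from a manifold into one of larger dimension has measure zero. This is the easy case of Sard's theorem [7].

*Compactness.* Positive measures of fixed mass on a compact metric space form a compact set under weak convergence, and forming product measures is weakly continuous.

## Appendix B: Product measurements cannot learn linear-depth circuits

### 1. Reduction

For unitaries $A,B$ on $n-1$ qubits, let

$$
U_\pm=|0\rangle\langle0|\otimes A\ \pm\ |1\rangle\langle1|\otimes B .
$$

As in Ref. [1], we use Le Cam's two-point method. Since $\mathrm{Tr}[U_+^\dagger U_-]=0$, Bessel's inequality gives $C(U_+,V)+C(U_-,V)\ge1$ for every unitary $V$. If a learner learns both targets, the event $C(U_+,V)\le1/4$ therefore has probability at least $2/3$ under $U_+$ and at most $1/3$ under $U_-$. Its transcript distributions $P_\pm$ must satisfy

$$
\mathrm{TV}(P_+,P_-)\ge 1/3. \tag{B1}
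$$

Now consider a single call, with outcome distributions $p_\pm$. Split off the first qubit by writing $\psi=\psi_1\otimes\psi'$ and $f=f_1\otimes f'$. The amplitude of outcome $f$ is $a_f\pm b_f$, where

$$
a_f=\langle f_1|0\rangle\langle0|\psi_1\rangle\langle f'|A|\psi'\rangle,\qquad
b_f=\langle f_1|1\rangle\langle1|\psi_1\rangle\langle f'|B|\psi'\rangle .
$$

We have $\big||a+b|^2-|a-b|^2\big|\le4|a||b|$, and $|\langle0|v\rangle\langle1|v\rangle|\le\|v\|^2/2$ for $v\in\mathbb C^2$. Hence

$$
\mathrm{TV}(p_+,p_-)\le 2\sum_f|a_f||b_f|\le\frac12\sum_f\|f_1\|^2\,|\langle f'|A|\psi'\rangle|\,|\langle f'|B|\psi'\rangle| . \tag{B2}
$$

### 2. Warm-up example

The nonadaptive case follows by averaging over local unitaries, in the spirit of Ref. [1]. It is not used later.

**Lemma 1.** *A nonadaptive learner that uses product inputs and separable POVMs, and learns every unitary of depth $O(n)$, makes $T\ge\frac13(9/8)^{n-1}$ calls.*

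*Proof.* Let $A$ and $B$ be independent tensor products of independent Haar-random single-qubit gates. Then $U_\pm$ have depth $O(n)$. The squared overlap of a Haar-random qubit state with a fixed state is uniform on $[0,1]$, so the modulus of the overlap has mean $2/3$. Since $\sum_f\|f\|^2=2^n$, the right side of (B2) has mean $\frac12\,2^n(4/9)^{n-1}=(8/9)^{n-1}$ for each fixed setting. Coupling and (B1), averaged over $A$ and $B$, give $1/3\le T(8/9)^{n-1}$. ∎

### 3. Adaptive case

**Lemma 2** (A gate that every product experiment notices). *There are a six-qubit unitary $G$ and a constant $0<\beta<1$ such that, for every six-qubit product state $\psi$ and product POVM,*

$$
\sum_f|\langle f|\psi\rangle|\,|\langle f|G|\psi\rangle|\le\beta . \tag{B3}
$$

*Proof.* Call $G\in\mathrm U(64)$ *bad* if

$$
LG\psi=\Lambda L\psi
$$

for some product state $\psi$, some diagonal unitary $\Lambda$, and some $L=L_1\otimes\cdots\otimes L_6$ whose factors are invertible $2\times2$ matrices with rows of unit norm.

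The parameters $\tau=(\psi_1,\dots,\psi_6,L_1,\dots,L_6,\Lambda)$ range over a manifold of real dimension $6\cdot3+6\cdot6+64=118$. A bad $G$ satisfies $G\psi=\chi(\tau)$ for some $\tau$, where $\chi(\tau)$ is the normalization of $L^{-1}\Lambda L\psi$ and is smooth in $\tau$. For each $\psi$, the map $G\mapsto G\psi$ is a submersion onto the unit sphere $S^{127}$. The pairs $(\tau,G)$ with $G\psi=\chi(\tau)$ therefore form a manifold of dimension

$$
\dim \mathrm U(64)+118-127<\dim\mathrm U(64).
$$

Its projection to $\mathrm U(64)$ has measure zero, so we can fix a $G$ that is not bad.

Represent the POVM on qubit $i$ by a positive measure $\mu_i$ on the unit sphere of $\mathbb C^2$ with $\int|\phi_i\rangle\langle\phi_i|\,d\mu_i=I$. Such measures have mass $2$ and form a weakly compact set. With $\phi=\phi_1\otimes\cdots\otimes\phi_6$ and $\mu=\mu_1\times\cdots\times\mu_6$, the left side of (B3) is

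$$
\int|\langle\phi|\psi\rangle|\,|\langle\phi|G|\psi\rangle|\,d\mu
=1-\frac12\int\big(|\langle\phi|\psi\rangle|-|\langle\phi|G|\psi\rangle|\big)^2d\mu .
$$

This is continuous in $(\psi,\mu_1,\dots,\mu_6)$, so it attains its maximum.

Suppose the maximum is $1$. At a maximizer, $|\langle\phi|\psi\rangle|=|\langle\phi|G|\psi\rangle|$ whenever each $\phi_i$ lies in the support of $\mu_i$. Each support spans $\mathbb C^2$, so we can choose two independent vectors from it and use their bras as the rows of $L_i$. Corresponding entries of $LG\psi$ and $L\psi$ then have equal moduli, which makes $G$ bad. Hence the maximum is less than $1$. ∎

**Theorem 1** (formal). *Let $m=\lfloor(n-1)/6\rfloor$. There are $n$-qubit unitaries $U_\pm$, each a circuit of $O(n)$ two-qubit gates, such that any adaptive learner that uses product inputs and product POVMs and learns both makes*

$$
T\ge\tfrac13\,\beta^{-m}=2^{\Omega(n)}
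$$

*calls. In particular, this holds for any such learner that learns all unitaries of depth $O(n)$.*

*Proof.* Take $A=I$ and $B=G^{\otimes m}\otimes I$, where the last factor acts on the at most five remaining qubits. Then $U_\pm$ consists of $m$ controlled-$G$ gates and possibly one $Z$ gate. Each controlled-$G$ acts on seven qubits, so it is exactly a product of a constant number of two-qubit gates [8].

For any product input and product POVM, the sum on the right of (B2) factorizes. The first qubit contributes $\frac12\sum_{f_1}\|f_1\|^2=1$. Each of the $m$ blocks contributes at most $\beta$, by Lemma 2. Each remaining qubit contributes $\sum_{f_i}|\langle f_i|\psi_i\rangle|^2=1$.

Thus $\mathrm{TV}(p_+,p_-)\le\beta^m$ for every setting. Coupling and (B1) give $1/3\le T\beta^m$. ∎

## Appendix C: The power of feed-forward

This appendix shows that Theorem 1 cannot be extended to separable POVMs, whichever linear-depth targets are chosen. We adapt the measurement and telescoping sum of Ref. [2] from a pure reference state to a mixed one. We then combine it with the standard relative-entropy bound for Bayesian mixtures [10].

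### 1. Summary of the algorithm

We start from a known construction [3, 9].

**Lemma 3.** *For every traceless Hermitian operator $H$ on $r\ge0$ qubits, there is an orthonormal basis of product vectors $y$ with $\langle y|H|y\rangle=0$. It can be measured one qubit at a time with feed-forward.*

*Proof.* For $r=0$ we have $H=0$. Otherwise, trace out all qubits but the first. The result is traceless, so it has zero diagonal in a basis $e_0,e_1$ whose Bloch axis is perpendicular to its own. Both operators $\langle e_b|H|e_b\rangle$ on the other $r-1$ qubits are then traceless and Hermitian. Apply induction to each. ∎

*The measurement $F_\rho$.* Let $\rho$ be an $n$-qubit density matrix. For $1\le k\le n$ and $x\in\{0,1\}^{k-1}$, let $q_{xb}$ be the probability that bit $k$ equals $b$, given the prefix $x$, when $\rho$ is measured in the computational basis. Put $q_{xb}=1/2$ if $x$ has probability zero. Define

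$$
D_x=\mathrm{diag}(q_{x1},-q_{x0}),\qquad H_x=\mathrm{Tr}_k\big[(D_x\otimes I)\langle x|\rho|x\rangle\big].
$$

Here $D_x$ acts on qubit $k$, and $H_x$ is a traceless Hermitian operator on the last $n-k$ qubits. The measurement $F_\rho$ has three steps.

1. Choose $k$ uniformly. Measure the first $k-1$ qubits in the computational basis, obtaining $x$.
2. Measure the last $n-k$ qubits in the basis that Lemma 3 gives for $H_x$, obtaining $y$.
3. Measure qubit $k$ in a uniformly random Pauli basis, obtaining one of the six Pauli eigenstates $s$.

This is a separable POVM, with vectors $(3n)^{-1/2}|x\rangle|s\rangle|y\rangle$. By construction, the $2\times2$ matrices $\rho_{xy}=\langle x,y|\rho|x,y\rangle$ satisfy

$$
\mathrm{Tr}[D_x\rho_{xy}]=0 . \tag{C1}
$$

*The learner.* Let $\mathcal N$ be a finite set of unitaries, and let $\pi_1$ be the uniform distribution on it. In call $t$, draw a uniformly random product $\psi$ of Pauli eigenstates as the input. Measure the output with $F_\rho$, where

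$$
\rho=\sum_{V\in\mathcal N}\pi_t(V)\,V|\psi\rangle\langle\psi|V^\dagger .
$$

Let $z_t$ be the pair (input, outcome). Let $P_t^V$ be its distribution, given the past, if the target is $V$, and put $Q_t=\sum_V\pi_t(V)P_t^V$. Update by Bayes' rule,

$$
\pi_{t+1}(V)=\pi_t(V)\,P_t^V(z_t)/Q_t(z_t),
$$

leaving $\pi_t$ unchanged if $Q_t(z_t)=0$. After $T$ calls, output a minimizer $\widehat V\in\mathcal N$ of

$$
S(V)=\frac1T\sum_{t=1}^T\|P_t^V-Q_t\|_1 .
$$

This score can be computed from the transcript. We make no claim of computational efficiency.

### 2. Sample complexity analysis

The key property of $F_\rho$ is that two pure states which both imitate the statistics of $\rho$ must be close to each other.

**Lemma 4.** *For a pure state $u$, let $\delta(u)$ be the $\ell_1$ distance between the outcome distributions of $F_\rho$ on $u$ and on $\rho$. For all pure states $u,v$,*

$$
1-|\langle u|v\rangle|^2\le27n\,\big(\delta(u)+\delta(v)\big).
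$$

*Proof.* Write $u_{xy}=\langle x,y|u\rangle\in\mathbb C^2$, and similarly $v_{xy}$. Set

$$
e_k=\sum_{x\in\{0,1\}^{k-1}}\sum_y\Big(\|u_{xy}u_{xy}^\dagger-\rho_{xy}\|_1+\|v_{xy}v_{xy}^\dagger-\rho_{xy}\|_1\Big).
$$

A Hermitian matrix $M=\frac12(h_0I+\vec h\cdot\vec\sigma)$ satisfies

$$
\|M\|_1=\max(|h_0|,\|\vec h\|)\le\sum_{i=1}^3\max(|h_0|,|h_i|)=\sum_s|\langle s|M|s\rangle| .
$$

It follows that

$$
\sum_{k=1}^n e_k\le3n\big(\delta(u)+\delta(v)\big). \tag{C2}
$$

Next fix $x,y$, and put $a=u_{xy}$ and $b=v_{xy}$. We claim that

$$
|\langle a|D_x|b\rangle|\le2\big(\|aa^\dagger-\rho_{xy}\|_1+\|bb^\dagger-\rho_{xy}\|_1\big). \tag{C3}
$$

Neither side depends on the phase of $b$, so assume $\langle a|b\rangle\ge0$. Then

$$
\|a\|\|a-b\|\le\|a+b\|\|a-b\|=\sqrt{(\|a\|^2+\|b\|^2)^2-4\langle a|b\rangle^2}=\|aa^\dagger-bb^\dagger\|_1 .
$$

By (C1) and $\|D_x\|_\infty\le1$,

$$
|\langle a|D_x|b\rangle|\le|\langle a|D_x|a\rangle|+\|a\|\|a-b\|\le\|aa^\dagger-\rho_{xy}\|_1+\|aa^\dagger-bb^\dagger\|_1 .
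$$

The triangle inequality now gives (C3).

Finally, for a prefix $x$ let $c_x=\langle u|(|x\rangle\langle x|\otimes I)|v\rangle$, and set $\Phi_k=\sum_{x\in\{0,1\}^k}|c_x|$. Thus $\Phi_0=|\langle u|v\rangle|$. For $x\in\{0,1\}^{k-1}$, put

$$
r_x=q_{x1}c_{x0}-q_{x0}c_{x1}=\sum_y\langle u_{xy}|D_x|v_{xy}\rangle .
$$

Since $c_x=c_{x0}+c_{x1}$, we have $c_{x0}=q_{x0}c_x+r_x$ and $c_{x1}=q_{x1}c_x-r_x$. By (C3),

$$
\Phi_k-\Phi_{k-1}\le2\sum_x|r_x|\le4e_k .
$$

At the last level, in terms of computational-basis amplitudes,

$$
\Phi_n=\sum_{w\in\{0,1\}^n}|u_w||v_w|\ge1-\frac12\sum_w\big||u_w|^2-|v_w|^2\big|\ge1-\frac{e_n}2 .
$$

Summing over $k$ gives $1-\Phi_0^2\le2(1-\Phi_0)\le9\sum_ke_k$, and (C2) completes the proof. ∎

**Theorem 2** (formal). *For all $n\ge2$ and $g,T\ge1$, there is an adaptive learner that makes $T$ calls, using product inputs and single-qubit measurements with feed-forward, with the following guarantee. For every circuit $U$ of at most $g$ two-qubit gates, its output satisfies*

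$$
\mathbb E\,C(U,\widehat V)=O\!\left(n\sqrt{\frac{g\log(ngT)}{T}}\right).
$$

*Proof.* We first relate the cost to product inputs, as in Ref. [11]. For unitaries $V,V'$, expand $V^\dagger V'=\sum_R\alpha_RR$ in Pauli strings. Then $\sum_R|\alpha_R|^2=1$ and $C(V,V')=1-|\alpha_I|^2$. For our random input, $\mathbb E_\psi[\langle\psi|R|\psi\rangle\langle\psi|R'|\psi\rangle]$ equals $3^{-\mathrm{wt}(R)}$ if $R=R'$ and vanishes otherwise, where $\mathrm{wt}$ counts non-identity factors. Therefore

$$
\mathbb E_\psi\big[1-|\langle\psi|V^\dagger V'|\psi\rangle|^2\big]=\sum_R|\alpha_R|^2\big(1-3^{-\mathrm{wt}(R)}\big)\ge\tfrac23\,C(V,V').
$$

Apply Lemma 4 to $V\psi$ and $V'\psi$, and average over $\psi$ and $t$. For every transcript, this gives

$$
C(V,V')\le41n\,\big(S(V)+S(V')\big). \tag{C4}
$$

Suppose first that $U\in\mathcal N$. The logarithms of the Bayes updates telescope, so

$$
\sum_{t=1}^T\mathbb E\,\mathrm{KL}(P_t^U\|Q_t)=\mathbb E\ln\frac{\pi_{T+1}(U)}{\pi_1(U)}\le\ln|\mathcal N| .
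$$

Pinsker's inequality $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$ and Jensen's inequality give $\mathbb E\,S(U)\le\sqrt{2\ln|\mathcal N|/T}$. Since $S(\widehat V)\le S(U)$, (C4) yields

$$
\mathbb E\,C(U,\widehat V)\le82n\sqrt{2\ln|\mathcal N|/T}. \tag{C5}
$$

For general $U$ we use a covering net, as in Refs. [1, 12]. Let $\eta=T^{-2}$. The group $\mathrm U(4)$ lies in the operator-norm unit ball of a space of real dimension $32$. By the volume bound, it has an $(\eta/g)$-net of at most $(3g/\eta)^{32}$ unitaries. Let $\mathcal N$ consist of all circuits of $g$ gates from this net, placed on arbitrary pairs of qubits. Then

$$
\ln|\mathcal N|\le g\ln\!\big(n^2(3g/\eta)^{32}\big)=O(g\log(ngT)),
$$

and some $U'\in\mathcal N$ satisfies $\|U-U'\|_\infty\le\eta$.

By coupling, the transcripts under $U$ and $U'$ are within total variation distance $T\eta$. Also, $|C(U,V)-C(U',V)|\le2\eta$ for every $V$. Since costs lie in $[0,1]$, (C5) holds for $U$ with an extra term $T\eta+2\eta\le3/T$. ∎

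### 3. Consequence for linear-depth circuits

A circuit of depth $O(n)$ has $O(n^2)$ gates. Taking $g=\lceil n^2\ln n\rceil$ and $T=n^5$ gives expected cost $O(\log n/\sqrt n)$. By Markov's inequality, the cost is at most $1/4$ with probability $1-o(1)$.

The learner does not even need its own randomness. The random choices inside $F_\rho$ are part of that POVM. The random input can be read from one extra call, in which each element of a product basis measurement is split into $6^n$ equal parts. Hence Theorem C.1 of Ref. [1] is false when read as a statement about all separable POVMs, while by Theorem 1 it holds for product POVMs.
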